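# Audited Conformal Prediction: A Polynomial-Time Approximation Scheme for Unions of Linear Bands and Infinite Regression Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal nonparametric Bayes (CNB) seeks the shortest valid prediction set by scoring responses with a Dirichlet process mixture. Its efficiency guarantee is asymptotic and presupposes posterior draws. We ask whether a nearly shortest set can be computed in polynomial time. We assume nothing about the $d$ features except a known range $R$, which also bounds the coefficients and scales of the competitors. For fixed $K$ and $\epsilon$, we construct a split conformal predictor with marginal coverage $1-\alpha$ whose sample size and running time are polynomial in $d$ and $\log R$.

(i) Whatever the law of the response, with high probability its average length is at most $1+\epsilon$ times the total width of any $K$ constant-width linear bands whose union has conditional coverage $1-\alpha+\epsilon$.

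(ii) Under a Dirichlet process mixture of linear regressions with fixed concentration and noise prior, its length is within $1+\epsilon$ of the oracle that knows the true distribution, with any fixed confidence.

In contrast, sampling the CNB posterior is NP-hard even on data from two regressions. Our exponents are large. Under the sparse noisy parity hypothesis, they cannot be independent of $K$.

## 1 Introduction

Given a sample $Z_{1:n}=\{(X_i,Y_i)\}_{i=1}^n$ and a new feature vector, conformal prediction (Vovk et al., 2005) returns a set with

$$\mathbb P\big(Y_{n+1}\in \widehat C(X_{n+1})\big)\ge 1-\alpha. \tag{1}$$

Every conformity score satisfies (1), so scores compete on length. Hoff (2023) showed that the posterior predictive density is Bayes-optimal for the prior that defines it. To avoid choosing a parametric model, CNB (Anonymous) uses the predictive density of a Dirichlet process mixture and argues that the resulting set approaches the optimal length as $n\to\infty$.

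This leaves open whether a short set can be found at reasonable cost. Local smoothing needs a sample exponential in $d$. A mixture of regressions needs far fewer observations, but the known fast algorithms for it require Gaussian or otherwise regular features. Conformal prediction is meant to avoid such assumptions. Moreover, a Dirichlet process has infinitely many components. For any finite fit, the remaining ones are outliers that may be very large compared with the noise.

**Contributions:** We propose *audited conformal prediction* (ACP). It corrects a conditional forecast until the forecast passes a family of statistical tests, and then uses it as the conformity score. It never estimates a regression coefficient or a cluster label. Under the range conditions of Section 2.4, we prove the following.

- **A model-free oracle inequality (Theorem 2).** In time $(d+\log R)^{\mathrm{poly}(K/\epsilon)}$, ACP matches the best conditionally valid union of $K$ constant-width linear bands, up to $\epsilon$ in coverage and $1+\epsilon$ in length. Which band holds the response may depend on $x$ arbitrarily. The uncovered responses are also arbitrary and may be the majority.
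- **Oracle length for infinite mixtures (Theorem 3 and Corollary 4).** With an exponent exponential in $(K/\epsilon)^2$, ACP recovers every $K$-band mixture lying below the true conditional law. This gives a polynomial-time approximation scheme for the goal of CNB with linear regression kernels.
- **Two barriers (Theorem 5).** Posterior sampling cannot supply such a guarantee for all regression mixtures unless NP = RP. The exponent must depend on $K$ if sparse noisy parities are hard.

## 2 Preliminaries

### 2.1 Split conformal inference

A score $\mathrm{sc}(x,y)$ with values in an ordered set is fitted on training data. Let $\theta$ be the $\lfloor\alpha(n_{\rm cal}+1)\rfloor$-th smallest of $n_{\rm cal}$ calibration scores, or $-\infty$ if that index is zero. Then

$$\widehat C(x)=\{y:\mathrm{sc}(x,y)\ge\theta\}. \tag{2}$$

Write $P$ for the law of $(X,Y)$. For a measurable $C\subset\mathbb R^d\times\mathbb R$, let $|C|$ be the length of the section $C(X)$, averaged over $X$. The oracle length is

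$$L^*(\alpha)=\inf\{|C|:P(C)\ge1-\alpha\}.$$

If $Y\mid X$ has a density, $L^*$ is convex by Lyapunov's theorem. Jensen's inequality then shows that every procedure satisfying (1) has expected length at least $L^*(\alpha)$.

### 2.2 Dirichlet process mixtures of regressions

With a linear regression kernel, the CNB model is

$$Y\mid X=x\ \sim\ \sum_{j\ge1}w_j\,\mathcal N(\beta_j^\top x,\sigma_j^2),\qquad G=\sum_{j\ge1}w_j\delta_{(\beta_j,\sigma_j)}\sim\mathrm{DP}(a,H). \tag{3}$$

The atoms are i.i.d. from $H$, and the weights are obtained by stick-breaking (Sethuraman, 1994). Intercepts, polynomial terms and fixed embeddings can be included in $x$.

### 2.3 Related works

*Length of conformal sets.* Lei & Wasserman (2014) and Izbicki et al. (2022) obtain asymptotic optimality from consistent conditional density estimates. Gao et al. (2025) show that unrestricted distribution-free optimality is impossible. Without features, they compete in polynomial time with unions of $K$ intervals, allowing a small slack in coverage. We adopt that type of benchmark. With features, they assume an accurate estimate of the conditional distribution function. Under the assumptions of Theorem 2, no such estimate need be obtainable.

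*Mixtures of regressions.* Chen et al. (2020), Diakonikolas & Kane (2024) and the recent preprint arXiv:2612.50967 depend on the number of components far better than we do, but they assume Gaussian features. Chaganty & Liang (2013) allow more general features, given known noise and nondegeneracy conditions. We borrow their linearization by monomials. Yi et al. (2014) observed that exactly fitting two regressions is NP-hard.

*Outliers.* List-decodable regression (Karmalkar et al., 2019; Raghavendra & Yau, 2020) tolerates a majority of outliers but needs anti-concentrated features. For arbitrary features, Diakonikolas et al. (2021) and Chen et al. (2021) treat a single regression with fewer than half of the responses corrupted. We know of no earlier polynomial-time guarantee at the generality of Theorem 2 or Theorem 3.

*Borrowed tools.* Correcting a forecast until it passes tests comes from multicalibration and outcome indistinguishability (Hébert-Johnson et al., 2018; Dwork et al., 2021). Removing high-leverage points is due to Blum et al. (1998) and Dunagan & Vempala (2004). Diakonikolas et al. (2019) combined that step with a restriction to the still unsettled features, and the proof of Theorem 2 does the same. Our contribution lies in the polynomial tests of Section 3.3 and their analysis.

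### 2.4 Problem setup

The data are i.i.d. from $P$. The inputs are an integer $K\ge1$, levels $0<\epsilon<\alpha<1$, a failure probability $\delta$, and a power of two $R\ge2$. Our standing assumption is

$$P(\|X\|>R)\le\epsilon/10. \tag{4}$$

A *band* is $B(x)=[\beta^\top x-s,\ \beta^\top x+s]$ with $\|\beta\|\le R$ and $1/R\le s\le R$. We use two benchmarks, with $\inf\emptyset=\infty$.

(i) The shortest conditionally valid union of bands has total width

$$L_K^{\rm band}(\alpha)=\inf\Big\{\sum_{j\le K}2s_j:\ P\Big(Y\in\bigcup_{j\le K}B_j(X)\,\Big|\,X\Big)\ge1-\alpha\ \text{ a.s.}\Big\}.$$

(ii) A *$K$-band minorant* is a function

$$q(y|x)=\sum_{j\le K}\frac{w_j}{2s_j}\mathbb 1\{y\in B_j(x)\},\qquad w_j\ge0,$$

such that $q(y|x)\,dy\le P(dy|x)$ for almost every $x$. Its *mass* is $\sum_jw_j$. Put

$$L_K^{\rm mix}(\alpha)=\inf\Big\{|C|:\ \mathbb E\int_{C(X)}q(y|X)\,dy\ge1-\alpha\ \text{ for some $K$-band minorant } q\Big\}.$$

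A normal density is approximated from below by step functions. Hence (3) has minorants of mass close to one for suitable $K$ and $R$.

Running time is counted in arithmetic operations. For rational data, the bit complexity is also polynomial (Lemma 7).

## 3 ACP: Audited Conformal Prediction

### 3.1 The construction of ACP prediction sets

Let $\gamma$ be the largest power of two not exceeding $\epsilon/(100K)$, and put

$$m=4/\gamma^2,\qquad \zeta=\gamma^2/R,\qquad \mathcal Y=\zeta\mathbb Z\cap[-3R^2,3R^2].$$

For $y\in[-3R^2,3R^2)$, let $\bar y=\zeta\lfloor y/\zeta\rfloor$. Every other $y$ is sent to the *overflow point* $\bar y=3R^2$.

A *forecast* is a positive conditional mass function $f(\cdot|x)$ on $\mathcal Y$. For $y$ in range, it defines the density $\hat f(y|x)=f(\bar y|x)/\zeta$ and the score

$$\mathrm{sc}(x,y)=\big(f(\bar y|x),\ \bar y\big), \tag{5}$$

ordered lexicographically. Out of range, $\hat f=0$ and $\mathrm{sc}=-\infty$. Write $\widehat P(C)=\mathbb E\int_{C(X)}\hat f(y|X)\,dy$.

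A *witness* of strength $\tau$ is a function $\psi:\mathbb R^d\times\mathcal Y\to[-1,1]$ such that

$$\sum_y\psi(x,y)f(y|x)=0\ \text{ for every }x,\qquad \mathbb E\,\psi(X,\bar Y)\ge\tau .$$

An *audit* uses fresh observations and either passes $f$ or returns a witness. Below, $\tau$ is the smallest strength guaranteed by the audits in use.

**Algorithm 1 (ACP)**

1. Start from the uniform forecast.
2. Run the audits of Section 3.3 in order. If all pass, go to step 4.
3. Round the first witness toward zero to a multiple $\bar\psi$ of $\tau/8$. Replace $f$ by $f\,(1+\tau\bar\psi/4)$, renormalized for each $x$. Return to step 2, unless more than $8\tau^{-2}\log|\mathcal Y|$ updates have been made.
4. Return (2) with the score (5), using $n_{\rm cal}=O(\gamma^{-2}\log(2/\delta))$ fresh observations.

### 3.2 The computation of an audit

All audits but one have the same form. For each $x$ we specify sets $A_1(x),\dots,A_J(x)\subset\mathcal Y$, with discrepancies

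$$\Delta_\lambda(x)=P(\bar Y\in A_\lambda(x)\mid x)-f(A_\lambda(x)\mid x).$$

Each set has a weight, which is a polynomial in the unknown centers $t_j=\beta_j^\top x$ with coefficients computable from $x$. All weights are set to zero when $\|x\|>R$. The weight vector is therefore $\Phi(x)u$, where the matrix $\Phi(x)$ is known and $u$ lists the monomials in $\beta_1,\dots,\beta_K$.

Lemma 6 tests all $u$ at once by least squares. Given a tolerance $\kappa$, it produces a set $S$ with $P(X\notin S)\le\kappa$. If it finds no witness, then for all $\beta_1,\dots,\beta_K$ of norm at most $R$,

$$\mathbb E\big[\mathbb 1_S\,\Delta^\top\Phi u\big]\le\kappa\big(1+\mathbb E[\mathbb 1_S\|\Phi u\|_1]\big). \tag{6}$$

The difficulty is that polynomial weights can differ by powers of $R$ between features. A few large weights can then hide every other discrepancy. The audits below are designed to prevent this.

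### 3.3 The choices of audits

For each $x$, take the $l/(m+1)$-quantiles of $f(\cdot|x)$, $1\le l\le m$. Add grid points if necessary to obtain $m$ distinct *nodes* $c_1<\dots<c_m$. They leave open *gaps* $I_0,\dots,I_m$, each of forecast mass at most $\gamma^2/4$. Define

$$\omega_l(t)=\frac1{t-c_l}-\frac1{t-c_{l+1}},\qquad 0\le l\le m, \tag{7}$$

omitting the terms with $c_0$ and $c_{m+1}$. The gap containing $t$ always receives at least half of $\sum_l\omega_l(t)^2$, however the nodes are spaced (Lemma 9).

**1. Level audit.** Draw $O(\gamma^{-2}\log(1/\delta'))$ observations, where $\delta'$ is the failure probability allotted to one audit. For each, simulate a second response from $f$. Consider the sets $U_\theta=\{\mathrm{sc}>\theta\}$. If the simulated frequency of some $U_\theta$ exceeds its observed frequency by more than $\gamma/2$, return $\psi=f(U_\theta(x)|x)-\mathbb 1_{U_\theta}$.

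**2. Union audits.** Let $\mathcal H$ be the powers of two in $[\gamma/(2R),R]$, and let $p=1/\gamma$. There is one audit for each template $(h_j,i_j)_{j\le K}$ with $h_j\in\mathcal H$ and integers $1\le i_j\le3/\gamma$. Let

$$F_j=\{c_l+h_jv:\ l\le m,\ v\in\mathbb Z,\ |v|\le i_j\}.$$

For $\mathbf a\in\prod_jF_j$, let $C_{\mathbf a}$ consist of the non-overflow grid points within $(i_j+2)h_j$ of $a_j$ for some $j$. Call $x$ *unsettled* if $\|x\|\le R$ and

$$f(C_{\mathbf a}|x)\le1-\alpha+\epsilon/2\quad\text{for every }\mathbf a. \tag{8}$$

A label $\lambda$ consists of a vector $\mathbf a$ and gap indices $l_{jk}$ for $j\le K$, $k\le p$. The set $A_\lambda$ is $C_{\mathbf a}$ together with the grid points of these gaps. Its weight is zero unless $x$ is unsettled, in which case it is

$$\prod_{j\le K}\Big(V_{j,a_j}(t_j)\prod_{k\le p}Q_{l_{jk}}(t_j)\Big), \tag{9}$$

where

$$V_{j,a}(t)=\prod_{a'\in F_j\setminus\{a\}}\Big(\frac{2(t-a')}\zeta\Big)^{2p},\qquad Q_l(t)=\zeta^2\omega_l(t)^2\prod_{i\le m}\Big(\frac{2(t-c_i)}\zeta\Big)^2 .$$

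We pad with zero weights so that the number of labels does not depend on $x$. The tolerance is $\epsilon^2/100$.

*Basic ACP* uses audits 1 and 2. *Refined ACP* adds two more families, with parameters

$$\nu=C_1Km,\qquad r=2K\nu5^m,\qquad M=m(42r+1),\qquad \kappa=\gamma/(8M^K).$$

Here $C_1$ is an absolute integer constant, fixed in (14).

**3. Gap audits.** There is one for each $h\in\mathcal H$. Let $\mathcal V$ be the polynomials of degree at most $r$ that vanish at every node, with norm $\|g\|^2=h^{-1}\sum_l\int_{c_l-h}^{c_l+h}g^2$. The Christoffel polynomial

$$N(t)=\sup\{g(t)^2:\ g\in\mathcal V,\ \|g\|\le1\}$$

is the sum of squares of an orthonormal basis of $\mathcal V$. The sets are the gaps, and $I_l$ has the polynomial weight $W_l(t)=h^2N(t)\omega_l(t)^2$. Let $S_h$ be the set $S$ from this audit, intersected with $\{\|x\|\le R\}$.

**4. Shape audits.** For a scale $h$ and a point $a$, let $d_1\le d_2\le\cdots$ list those of the numbers $|c_l-a|/h$ that are at least 15. Define the *needle*

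$$\ell_{h,a}(t)=\prod_j\Big(1-\frac{(t-a)^2}{h^2d_j^2}\Big)^{2\nu5^{j-1}}. \tag{10}$$

A template is $(h_j,i_j,v_j)_{j\le k}$, with $k\le K$, $h_j\in\mathcal H$ and integers $1\le i_j,v_j\le2/\gamma$. For each $j$, choose one of the $M$ index pairs $(l,o)$ with $l\le m$ and $|o|\le21r$, and put $a_j(x)=c_l(x)+h_jo/r$. For $y\in\mathcal Y$, define

$$q_{\mathbf a}(y)=\sum_{j\le k}\frac{v_j\gamma^2\zeta}{h_j}\,\mathbb 1\{|y-a_j|\le i_jh_j\}.$$

Each template and choice of indices gives one audit. Its only set is $\{y:q_{\mathbf a}(y)>f(y|x)\}$, with weight $\prod_j\mathbb 1_{S_{h_j}}(x)\,\ell_{h_j,a_j}(t_j)^2$.

## 4 Theoretical Results of ACP

Let $\mathfrak n=d+\log_2R+\log_2(1/\delta)$. The *cost* bounds the sample size, the training time and the time to compute $\widehat C(x)$. Proofs are in the appendices.

**Theorem 1 (Coverage).** *Both versions of ACP satisfy (1) for every $P$, whether or not (4) holds.*

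**Theorem 2 (Model-free oracle inequality).** *Basic ACP has cost $\mathfrak n^{\mathrm{poly}(K/\epsilon)}$. For every $P$ satisfying (4), with probability at least $1-\delta$,*

$$|\widehat C|\le(1+\epsilon)\,L_K^{\rm band}(\alpha-\epsilon).$$

*Refined ACP satisfies the same inequality.*

No individual band needs to carry mass at every $x$. The theorem covers mixtures of linear experts with arbitrary gating, and piecewise linear responses over arbitrary partitions of the feature space. In these examples the conditional distribution is in general not learnable. Since $R$ enters through its logarithm, the bands may be exponentially narrow compared with the range of $Y$.

The benchmark in Theorem 2 has constant width and counts overlaps repeatedly. The next result removes both restrictions when the response contains a mixture with fixed weights.

**Theorem 3 (Recovery of all minorants).** *Refined ACP has cost $\mathfrak n^{\exp(O(K^2/\epsilon^2))}$. For every $P$ satisfying (4), with probability at least $1-\delta$,*

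$$\mathbb E\int\big(q(y|X)-\hat f(y|X)\big)_+dy\le\epsilon/2\quad\text{for every $K$-band minorant }q, \tag{11}$$

*and $|\widehat C|\le(1+\epsilon)L_K^{\rm mix}(\alpha-\epsilon)$. In particular, if some minorant has mass at least $1-\eta$, where $\eta<\alpha-\epsilon$, then*

$$|\widehat C|\le(1+\epsilon)\,L^*(\alpha-\epsilon-\eta). \tag{12}$$

The remaining mass is arbitrary, and its effect in (12) is not multiplied by $K$, $d$ or $R$. We can therefore truncate an infinite mixture without any gap or decay condition on its weights. The components need no separation, and their noise shapes need not be known.

**Corollary 4 (Oracle length under the CNB model).** *Fix $a$, the law of $\sigma$ under $H$, and $\alpha,\epsilon,\delta\in(0,1)$. There is a constant $C$ with the following property. Let the data follow (3), with any feature law and any $H$ having that $\sigma$-marginal. Suppose $\mathbb E\|X\|\le2^b$ and $\mathbb E_H\|\beta\|\le2^b$ for a known $b\ge1$. Then refined ACP, with suitable inputs, has cost $(d+b)^C$ and satisfies*

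$$|\widehat C|\le(1+\epsilon)L^*(\alpha)$$

*with probability at least $1-\delta$ over $G$ and the data. Here $L^*$ is the oracle length for the realized $G$.*

The proof uses only that the atoms are i.i.d. and that the weights have a fixed law and sum to one. It applies equally to Pitman–Yor mixtures.

The last result uses the *sparse noisy parity hypothesis*. Let $x$ be uniform on $\{\pm1\}^d$. Its label is $\chi_T(x)=\prod_{i\in T}x_i$, flipped with probability $1/20$, for an unknown $T$ of size $t$. The hypothesis says that for every $C$ there is a $t$ such that no $O(d^C)$-time learner produces, with probability $2/3$, a predictor of $\chi_T$ with accuracy $0.54$. Known algorithms take time $d^{\Omega(t)}$ (Valiant, 2015).

**Theorem 5 (Computational barriers).**

*(a) Let $H$ be the product of $\mathcal N(0,I_d)$ and a fixed inverse gamma law for $\sigma^2$. Unless NP = RP, no $\mathrm{poly}(n,d)$-time algorithm samples from $\mathbb E[G\mid Z_{1:n}]$ with expected total variation error at most $1/4$. This holds even for i.i.d. data from a mixture of two Gaussian regressions with features in $\{0,1\}^d$.*

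*(b) Assume the sparse noisy parity hypothesis. There is no procedure of cost $F(K)(d+\log R)^C$, with $F$ arbitrary and $C$ absolute, that for every $P$ with $\|X\|\le R$ returns with probability $2/3$ a set satisfying $P(\widehat C)\ge0.79$ and $|\widehat C|\le1.5\,L^{\rm band}_K(0.05)$. The same holds for $L_K^{\rm mix}$.*

Part (a) concerns the sampling step of the CNB algorithm. It does not say that the CNB set is hard to compute by other means.

## 5 Discussion

For any fixed accuracy, the length that CNB aims at with linear kernels is attainable in polynomial time for arbitrary features of bounded range. A model-free version holds for unions of linear bands. ACP avoids the hardness of posterior sampling because it predicts where the responses lie at each $x$, without deciding which modes at different features belong to the same cluster.

The results have three limitations. First, the exponents are far too large for practice, and we report no experiments. We do not know whether the exponent in Theorem 3 can be polynomial in $K/\epsilon$. Second, ACP has marginal coverage, while the competitors in Theorem 2 must have conditional coverage. Third, the components must be linear in known features, so learned neural network kernels are not covered.

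## References

Anonymous. CNB: A Bayesian nonparametric approach to optimal conformal prediction. Under review.

A. Barron. Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*, 1987.

A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.

A. Chaganty, P. Liang. Spectral experts for estimating mixtures of linear regressions. *ICML*, 2013.

S. Chen, F. Koehler, A. Moitra, M. Yau. Online and distribution-free robustness: Regression and contextual bandits with Huber contamination. *FOCS*, 2021.

S. Chen, J. Li, Z. Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. *STOC*, 2020.

S. Chen, A. Moitra. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. *STOC*, 2019.

I. Diakonikolas, T. Gouleakis, C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.

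I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.

I. Diakonikolas, J. Park, C. Tzamos. ReLU regression with Massart noise. *NeurIPS*, 2021.

J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. *JCSS*, 2004.

C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Outcome indistinguishability. *STOC*, 2021.

C. Gao, L. Shan, V. Srinivas, A. Vijayaraghavan. Volume optimality in conformal prediction with structured prediction sets. arXiv:2502.16658, 2025.

V. Guruswami. Inapproximability results for set splitting and satisfiability problems with no mixed clauses. *Algorithmica*, 2004.

Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

P. Hoff. Bayes-optimal prediction with frequentist coverage control. *Bernoulli*, 2023.

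R. Izbicki, G. Shimizu, R. Stern. CD-split and HPD-split: Efficient conformal regions in high dimensions. *JMLR*, 2022.

S. Karmalkar, A. Klivans, P. Kothari. List-decodable linear regression. *NeurIPS*, 2019.

*Learning mixtures of linear regressions in polynomial time.* arXiv:2612.50967.

J. Lei, L. Wasserman. Distribution-free prediction bands for non-parametric regression. *JRSS B*, 2014.

P. Raghavendra, M. Yau. List decodable learning via sum of squares. *SODA*, 2020.

J. Sethuraman. A constructive definition of Dirichlet priors. *Statistica Sinica*, 1994.

G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *JACM*, 2015.

V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

X. Yi, C. Caramanis, S. Sanghavi. Alternating minimization for mixed linear regression. *ICML*, 2014.

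## A Auxiliary Results

### A.1 Auditing, termination and calibration

**Lemma 6 (Least-squares audit).** *Let $\Phi(x)\in\mathbb R^{J\times D}$ have Frobenius norm at most $B\ge2$, and let $0<\kappa<1$. There is a procedure using $\mathrm{poly}(J,D,\log B,1/\kappa,\log(1/\delta'))$ observations and operations that does the following with probability at least $1-\delta'$. It finds $S$ with $P(X\notin S)\le\kappa$. It then either returns a witness of strength $1/\mathrm{poly}(J,D,\log B,1/\kappa)$, or passes, in which case (6) holds for all $\|u\|\le B$.*

*Proof.* Put $\Gamma=\Phi^\top\Phi$, $T_0=D\lceil\log_2(2B^4)\rceil$ and $\Lambda=D(T_0+1)/\kappa$. Start with $S=\mathbb R^d$ and $\Sigma=2B^2I$. We maintain the invariant

$$A:=\mathbb E[\mathbb 1_S\Gamma]+B^{-2}I\preceq\Sigma$$

while repeating three steps.

1. Delete from $S$ all $x$ with $\mathrm{tr}(\Sigma^{-1}\Gamma(x))>\Lambda$. By Markov's inequality, this removes probability at most $D/\Lambda$.
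2. Estimate the new $A$ within $\pm\Sigma/(10D)$. Hoeffding's inequality applies, since the entries of $\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$ are bounded by $\Lambda$ on $S$. Adding $\Sigma/(10D)$ gives $\Sigma'$ with $A\preceq\Sigma'\preceq A+\Sigma/(5D)$.
3. If $\det\Sigma'\le\frac12\det\Sigma$, replace $\Sigma$ by $\Sigma'$ and repeat. Otherwise stop.

Since $\Sigma\succeq B^{-2}I$, there are at most $T_0$ replacements, and we impose this cap. Hence $P(X\notin S)\le\kappa$.

At the end, the eigenvalues of $\Sigma^{-1}\Sigma'$ are at most $1+1/(5D)$ and have product above $1/2$. Each is therefore at least $e^{-1/5}/2>2/5$, which gives $A\succeq\Sigma/5$.

Write $\|u\|_\Sigma^2=u^\top\Sigma u$. On $S$ we have $\|\Phi u\|_2\le\sqrt\Lambda\|u\|_\Sigma$. For $\|u\|\le B$, it follows that

$$\|u\|_\Sigma^2\le5\,\mathbb E[\mathbb 1_S\|\Phi u\|_2^2]+5\le5\sqrt\Lambda\,\|u\|_\Sigma\,\mathbb E[\mathbb 1_S\|\Phi u\|_1]+5 .$$

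Thus

$$\|u\|_\Sigma\le5\sqrt\Lambda\,\big(1+\mathbb E[\mathbb 1_S\|\Phi u\|_1]\big). \tag{13}$$

Let $\rho_\lambda(x,y)=\mathbb 1\{y\in A_\lambda(x)\}-f(A_\lambda(x)|x)$ and $g=\mathbb E[\mathbb 1_S\Phi^\top\rho(X,\bar Y)]$. The left side of (6) equals $g^\top u$. The vector being averaged has $\Sigma^{-1}$-norm at most $\sqrt{\Lambda J}$. A sample mean $\hat g$ therefore achieves $\|\hat g-g\|_{\Sigma^{-1}}\le e_0:=\kappa/(20\sqrt\Lambda)$.

If $\|\hat g\|_{\Sigma^{-1}}\le3e_0$, pass. Then $g^\top u\le4e_0\|u\|_\Sigma$, and (13) gives (6).

Otherwise return $\psi=\mathbb 1_S\,\rho^\top\Phi\Sigma^{-1}\hat g/(\Lambda J)$. It is bounded by one and centered under $f$, and its mean is at least $6e_0^2/(\Lambda J)$. ∎

The sets $U_\theta$ are nested, so they have VC dimension at most one. Both frequencies in the level audit are thus uniformly accurate to $\gamma/8$, with probability $1-\delta'$. That audit either returns a witness of strength $\gamma/4$ or certifies $\widehat P(U_\theta)\le P(U_\theta)+\gamma$ for all $\theta$.

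Take $\delta'$ to be $\delta/2$ divided by the maximal number of audit calls. Let $\mathcal E$ be the event that all audits are correct and all calibration frequencies of the $U_\theta$ are accurate to $\gamma/2$. Then $\mathbb P(\mathcal E)\ge1-\delta$.

**Lemma 7 (Termination and cost).** *On $\mathcal E$, the final forecast passes every audit. The costs are as stated in Theorems 2 and 3.*

*Proof.* The normalizer in an update is at most $1+\tau^2/32$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the update increases $\mathbb E\log f(\bar Y|X)$ by at least

$$\frac\tau4\cdot\frac{7\tau}8-\frac{\tau^2}{16}-\frac{\tau^2}{32}=\frac{\tau^2}8.$$

This expectation starts at $-\log|\mathcal Y|$ and never exceeds zero. So the cap in step 3 is not exceeded.

Let $r_0$ bound the degrees of the weights. It is $\mathrm{poly}(K/\epsilon)$ for basic ACP and $\exp(O(K^2/\epsilon^2))$ for refined ACP. We have $D\le(Kd+1)^{r_0}$, and the numbers of audits and labels are at most $\mathfrak n^{\mathrm{poly}(r_0)}$.

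As polynomials in the $t_j$, the weights have rational coefficients of bit length $\mathrm{poly}(r_0,\log R)$. For $N$, this follows by inverting the Gram matrix of the basis $t^i\prod_l(t-c_l)$. Hence some $B$ with $\log B=\mathrm{poly}(r_0,\log(dR))$ bounds both $\Phi$ and the monomial vectors $u$.

To evaluate $f(\cdot|x)$, replay the stored updates in order. It is a step function, and each update adds $\mathrm{poly}(K/\epsilon)$ breakpoints. The breakpoints lie on the grid and the factors are rounded, so bit lengths grow only additively across rounds. ∎

**Lemma 8 (From forecasts to sets).** *On $\mathcal E$, $|\widehat C|\le|C|+\zeta$ for every $C$ with $\widehat P(C)>1-\alpha+2\gamma$.*

*Proof.* Let $\theta$ be the conformal threshold, and take $n_{\rm cal}\ge2/\gamma$. The calibration frequency of $U=U_\theta$ is at most $1-\alpha+1/n_{\rm cal}$. So $P(U)\le1-\alpha+\gamma$, and the level audit gives $\widehat P(U)<\widehat P(C)$. In particular, $\theta\ne-\infty$.

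There is then a $c>0$ with $\hat f\ge c$ on $U$ and $\hat f\le c$ off $U$. Hence $\widehat P(U)-c|U|\ge\widehat P(C)-c|C|$, which gives $|U|\le|C|$. Finally, $\widehat C(x)\setminus U(x)$ is at most one grid cell. ∎

### A.2 The polynomials

**Lemma 9 (Gap selection).** *Let $t\in I_l$ be at distance $z$ from the nearest node. Then $1/z\le|\omega_l(t)|\le2/z$ and $\sum_{i\ne l}\omega_i(t)^2\le\omega_l(t)^2$.*

*Proof.* We have $|\omega_l|=1/(t-c_l)+1/(c_{l+1}-t)$, which gives the first claim. The sums $\sum_{i<l}|\omega_i|$ and $\sum_{i>l}|\omega_i|$ telescope to the first and second of these terms. So $\sum_{i\ne l}|\omega_i|=|\omega_l|$. ∎

For the next lemma, measure lengths in units of $h$ and write $\ell_a=\ell_{h,a}$. Let $z(t)$ be the distance from $t$ to the nodes. Put $E=\{z\le1\}$, $W=\sum_lW_l$ and $\xi=8^m(4/5)^\nu$. Choose $C_1$ so that

$$\mu:=2\cdot10^5\,m\,r^6\xi^2\quad\text{satisfies}\quad5KM^K\mu\le\gamma. \tag{14}$$

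This is possible because $\log(5KM^K\mu/\gamma)\le O(Km+K\log C_1)-0.4\,C_1Km$. It also ensures $\xi\le1$ and $\nu>m$.

**Lemma 10 (Needles).**

1. *$W\le8r^6$ on $E$.*
2. *If $|t-a|\le20$, then $|\ell_a(t)|\le1$. If $|t-a|\le1/r$, then $\ell_a(t)\ge1-1/(225r)$.*
3. *If $z(t)>21$, then $1\le882\,m\xi^2W(t)$.*
4. *If $z(a)\le21$, $|t-a|>20$ and $1\le i\le K$, then $\ell_a(t)^{2i}\le3528\,m\xi^2W(t)$.*

*Proof.* Lemma 9 gives $N\le z^2W\le8N$. By the definition of $N$,

$$g(t)^2\le2m\,\big(\sup_E|g|\big)^2\,z(t)^2\,W(t)\qquad\text{for }g\in\mathcal V,\ t\in\mathbb R. \tag{15}$$

*Part 1.* On an interval of length two, a polynomial of degree at most $r$ satisfies $\sup|g|\le r\|g\|_{L^2}$, by its Legendre expansion. It also satisfies Markov's inequality $\sup|g'|\le r^2\sup|g|$. Since $g\in\mathcal V$ vanishes at the nodes, $N\le r^6z^2$ on $E$. The claim follows, by continuity at the nodes themselves.

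*Part 2.* Since $20^2\le2\cdot15^2$, every base in (10) has modulus at most one. The lower bound is Bernoulli's inequality, as $\deg\ell_a\le\nu5^m\le r$.

*Decay on $E$.* We next show that

$$|\ell_a(t)|\le\big(16/\max\{16,|t-a|\}\big)^\nu\qquad\text{for }t\in E. \tag{16}$$

If $|t-a|\le16$, this is part 2. Otherwise $\big||t-a|-d_j\big|\le1$ for some $j$. The moduli of the bases in (10) then satisfy three bounds:

- the $j$-th is at most $3/d_j\le d_j^{-1/2}$;
- later ones are at most one;
- earlier ones are at most $d_j^2$.

The total power of $d_j$ is $4\nu\sum_{i<j}5^{i-1}-\nu5^{j-1}=-\nu$. Since $|t-a|\le16d_j$, (16) follows.

*Part 3.* The needle $\ell_t$ belongs to $\mathcal V$ and equals one at $t$. By (16), it is at most $(16/(z-1))^\nu$ on $E$, where $z=z(t)$. Apply (15), and note that $z^2(16/(z-1))^{2\nu}\le441(4/5)^{2\nu}$ for $z\ge21$.

*Part 4.* Define

$$g(t)=\ell_a(t)\Big(\frac{t-a}{20}\Big)^{\nu-m}\prod_{l:\,|c_l-a|<15}\frac{t-c_l}5 .$$

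It vanishes at every node and has degree at most $r/K$, so $g^i\in\mathcal V$. For $t\in E$, put $v=\max\{16,|t-a|\}$. Then (16) gives

$$|g(t)|\le(16/v)^\nu(v/20)^{\nu-m}(2v/5)^m=\xi .$$

For $|t-a|>20$, we have $|g(t)|^i\ge|\ell_a(t)|^i\,|t-a|/20$ and $z(t)\le2.1\,|t-a|$. Applying (15) to $g^i$ gives the claim, since $2\cdot42^2=3528$. ∎

## B Proofs of the Main Results

**Proof of Theorem 1.** Given the training data, the calibration scores and the new score are exchangeable. The new score falls strictly below $\theta$ with probability at most $\lfloor\alpha(n_{\rm cal}+1)\rfloor/(n_{\rm cal}+1)\le\alpha$. ∎

In the next two proofs, we work on $\mathcal E$ with the final forecast.

**Proof of Theorem 2.** Fix $K$ bands whose union has conditional coverage at least $1-\alpha+\epsilon$. Let $h_j$ be the power of two in $(\gamma s_j/2,\gamma s_j]$, and let $i_j=\lceil s_j/h_j\rceil+1$. If $\|x\|\le R$ and $Y\in B_j(x)$, then $Y$ is in range and $\bar Y$ lies in $T_j=[t_j-i_jh_j,\,t_j+i_jh_j]$. We examine the union audit with this template.

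*Step 1: the weights select a set containing the bands.* Fix an unsettled $x$. Distinct grid points are at least $\zeta$ apart. Hence $V_{j,a}(t_j)\ge1$ for the point $a\in F_j$ nearest to $t_j$. Likewise $\sum_lQ_l(t_j)\ge1$, by Lemma 9 and continuity.

The weights (9) therefore have total $w(x)\ge1$. After normalization, they define a random label with independent coordinates. For each $j$ there are two cases.

- *$T_j$ contains no node.* Then it lies in the gap containing $t_j$. By Lemma 9, all $p$ draws miss that gap with probability at most $2^{-p}\le\gamma$.
- *$T_j$ contains a node.* Then some point of $F_j$ is within $h_j/2$ of $t_j$. A point farther than $2h_j$ has at most $16^{-p}$ times its weight. So $|a_j-t_j|\le2h_j$, except with probability $|F_j|16^{-p}\le28p^316^{-p}\le\gamma$.

With probability at least $1-K\gamma$, the set $A_\lambda$ thus contains $\bar y$ for every $y\in\bigcup_jB_j(x)$.

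*Step 2: few features are unsettled.* By (8), every $A_\lambda$ has forecast mass at most $1-\alpha+\epsilon/2+Kp\gamma^2/4$. By Step 1, its true mass averages at least $1-\alpha+\epsilon-K\gamma$ over $\lambda$. Since $K\gamma\le\epsilon/100$,

$$\Delta^\top\Phi u\ge(\epsilon/4)\,w(x).$$

This holds at almost every $x$, since both sides vanish unless $x$ is unsettled. Inequality (6) with tolerance $\epsilon^2/100$ gives $\mathbb E[\mathbb 1_Sw]\le\epsilon/24$. So $X$ is unsettled with probability at most $\epsilon/24+\epsilon^2/100\le\epsilon/10$.

*Step 3: comparison.* By (4) and Step 2, outside a set of probability $\epsilon/5$, some $C_{\mathbf a}$ has forecast mass above $1-\alpha+\epsilon/2$. Let $C(x)$ be the union of the cells of the first such $C_{\mathbf a}$, and let it be empty for other $x$. Then $\widehat P(C)\ge1-\alpha+0.3\epsilon$. Lemma 8 gives

$$|\widehat C|\le\zeta+\sum_j\big(2(i_j+2)h_j+\zeta\big)\le\sum_j(2s_j+10h_j)\le(1+5\gamma)\sum_j2s_j .$$

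Take the infimum over the bands. ∎

**Proof of Theorem 3.** Fix a minorant $q$, and put $e(x)=\int(q-\hat f)_+dy\le1$.

*Step 1: choosing a template.* Take $h_j$ as in the previous proof, and put

$$i_j=\lfloor s_j/h_j\rfloor-21,\qquad v_j=\lfloor w_jh_j/(2s_j\gamma^2)\rfloor.$$

Discard the components with $v_j=0$, each of which has $w_j<4\gamma$. If none remain, (11) is immediate.

Suppose $\|x\|\le R$, and call $\mathbf a$ *good* if $|a_j-t_j|\le20h_j$ for all $j$. For good $\mathbf a$, every cell charged by the $j$-th term of $q_{\mathbf a}$ lies in $B_j(x)$. Thus $q_{\mathbf a}(\bar y)/\zeta\le q(y|x)$, and $q_{\mathbf a}$ lies below the conditional law of $\bar Y$.

The $j$-th term has mass at least $2i_jv_j\gamma^2\ge w_j-22\gamma w_j-4\gamma$. The total loss of mass is therefore at most $26K\gamma$. For good $\mathbf a$, the discrepancy in the shape audit satisfies

$$\Delta(x)\ge\sum_y\big(q_{\mathbf a}(y)-f(y|x)\big)_+\ge e^+(x):=\big(e(x)-26K\gamma\big)_+. \tag{17}$$

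*Step 2: the centers are near the nodes.* Fix a remaining component and drop its index. Since $v\ge1$, we have $P(|\bar Y-t|\le h\mid x)\ge\gamma^2$ for almost every $x$ with $\|x\|\le R$. In the gap audit at scale $h$, every gap has forecast mass at most $\gamma^2/4$.

If $z(t)>1$, the interval $[t-h,t+h]$ lies in one gap. By Lemma 9, that gap carries at least half of $W(t)$, so $\sum_lW_l\Delta_l\ge\gamma^2W/4$. If $z(t)\le1$, the sum is at least $-\gamma^2W/4$, and $W\le8r^6$. In both cases,

$$\sum_lW_l(t)\Delta_l\ge\gamma^2W(t)/4-4\gamma^2r^6.$$

Since $\kappa\le\gamma^2/8$, inequality (6) gives $\mathbb E[\mathbb 1_{S_h}W(t)]\le33r^6$. Let $a(x)$ be any of the $M$ candidate centers, and let $1\le i\le K$. Parts 3 and 4 of Lemma 10 now give

$$P\big(X\in S_h,\ z(t)>21\big)\le\mu,\qquad \mathbb E\big[\mathbb 1_{S_h}\,\ell_{h,a}(t)^{2i}\,\mathbb 1\{|t-a|>20h\}\big]\le\mu. \tag{18}$$

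*Step 3: one shape audit.* Fix a choice of indices. Let $w$ be the weight of its audit, and let $S^*=\bigcap_jS_{h_j}$. Put

$$b_j=\ell_{h_j,a_j}(t_j)^2\,\mathbb 1\{|t_j-a_j|>20h_j\}.$$

By part 2 of Lemma 10, $w\le1$ when $\mathbf a$ is good. Otherwise $w\le\mathbb 1_{S^*}\sum_j(b_j+b_j^K)$. By (18),

$$\mathbb E[w\,\mathbb 1\{\text{not good}\}]\le2K\mu\le1.$$

Since $\Delta\ge-1$, inequality (6) yields

$$\mathbb E[\mathbb 1_S\,w\,\Delta\,\mathbb 1\{\text{good}\}]\le3\kappa+2K\mu.$$

The integrand is nonnegative by (17). Call $\mathbf a$ *close* if $|a_j-t_j|\le h_j/r$ for all $j$. A close $\mathbf a$ is good and has $w\ge1/2$ on $S^*$. Using $P(X\notin S)\le\kappa$, we obtain

$$\mathbb E\big[\mathbb 1_{S^*}\mathbb 1\{\text{close}\}\,e^+\big]\le7\kappa+4K\mu. \tag{19}$$

*Step 4: summation.* If every $t_j$ is within $21h_j$ of a node, some choice of indices is close. There are at most $M^K$ choices. By (14), (18) and (19),

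$$\mathbb E\big[\mathbb 1\{\|X\|\le R\}\,e^+\big]\le K\kappa+K\mu+M^K(7\kappa+4K\mu)\le2\gamma.$$

Therefore $\mathbb Ee\le\epsilon/10+26K\gamma+2\gamma<\epsilon/2$, which is (11).

*Step 5: length.* Suppose $\mathbb E\int_{C(X)}q\ge1-\alpha+\epsilon$. Then $\widehat P(C)\ge1-\alpha+\epsilon/2$, and Lemma 8 gives $|\widehat C|\le|C|+\zeta$. Since $q\le R/2$, we have $|C|\ge2\epsilon/R$, so $\zeta\le\epsilon|C|$. This proves the bound by $L_K^{\rm mix}$.

If $q$ has mass at least $1-\eta$, then $\mathbb E\int_{C(X)}q\ge P(C)-\eta$ for every $C$. This gives (12). ∎

**Proof of Corollary 4.** All constants below depend only on the fixed quantities.

Choose $k_0$ and $A$ so that the following holds with probability at least $1-\delta/3$:

$$\sum_{j>k_0}w_j\le\min(\alpha,1-\alpha)/4,\qquad \sigma_1,\dots,\sigma_{k_0}\in[1/A,A].$$

Covering each of these components with probability $1-\alpha/4$ bounds $L^*(\alpha/2)$ by a constant. Their combined density is at most $A$, so $L^*(\alpha)\ge3(1-\alpha)/(4A)$. Hence $L^*(\alpha/2)\le C_0L^*(\alpha)$ for a constant $C_0\ge1$.

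Put $\epsilon'=\epsilon\alpha/(20C_0)$. Choose a finite positive combination of indicators of centered intervals that lies below the standard normal density and has mass at least $1-\epsilon'/2$. Choose $k$ so that $\sum_{j>k}w_j\le\epsilon'/2$ with probability at least $1-\delta/6$.

Shift and rescale that step function for each of the first $k$ components. This gives a minorant of mass at least $1-\epsilon'$ with a constant number $K$ of terms. By Markov's inequality, some $R=O(2^b)$ satisfies (4) for $\epsilon'$ and makes all these terms bands with probability at least $1-\delta/6$.

Apply (12) with inputs $K,\epsilon',\delta/3,R$. By convexity of $L^*$,

$$|\widehat C|\le(1+\epsilon')L^*(\alpha-2\epsilon')\le(1+\epsilon')\Big(1+\frac{4\epsilon'C_0}\alpha\Big)L^*(\alpha)\le(1+\epsilon)L^*(\alpha).\qquad∎$$

**Proof of Theorem 5(a).** A sign vector *splits* a triple of indices if it is not constant on that triple. For some absolute $c>0$, it is NP-hard to distinguish families of triples that can all be split from families in which every sign vector leaves a fraction at least $c$ unsplit (Guruswami, 2004). Put $\epsilon_0=c/100$.

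*The data.* Draw a triple $\{i,j,l\}$ from the family. Take $x$ uniformly from $0,\ e_i,\ e_j,\ e_l,\ e_i+e_j+e_l$, and append a constant coordinate with coefficient $\beta_0$. Let $T_x=\{0\}$ in the first case and $T_x=\{\pm1\}$ otherwise. Let $T_x^+$ be the $0.1$-neighborhood of $T_x$.

The response is a uniform point of $T_x$ plus $\mathcal N(0,\sigma_0^2)$ noise. The constant $\sigma_0$ is chosen so that $P(Y\in T_X^+)\ge1-\epsilon_0$. These data can be simulated without solving the instance. If a sign vector $s$ splits every triple, they follow the equal mixture of the regressions with coefficients $\pm(s,0)$. Assume this is the case.

*The posterior predicts well.* Consider the $G$ whose first two weights are near $1/2$ and whose first two atoms are coordinatewise near the two true atoms. Since $\|x\|_1\le4$, a small constant tolerance makes the conditional Kullback–Leibler divergence at most $\epsilon_0^2$, by the log-sum inequality. This set has prior mass at least $e^{-C'd}$.

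The chain rule and Jensen's inequality (Barron, 1987) bound the sum of the first $n$ expected predictive divergences by $C'd+n\epsilon_0^2$. Take $n=\lceil C'd/\epsilon_0^2\rceil$ and a uniform $n'\in\{0,\dots,n-1\}$. By Pinsker's inequality, the mixture with mixing measure $\widehat G=\mathbb E[G\mid Z_{1:n'}]$ has expected total variation error at most $\epsilon_0$.

*A draw solves the instance.* Draw $(\beta,\sigma)\sim\widehat G$, and say that it *fits* $x$ if $\beta^\top x\in T_x^+$. If it does not, $\mathcal N(\beta^\top x,\sigma^2)$ gives $T_x^+$ mass at most $0.6$. Indeed, one side of the mean contributes at most $1/2$, and the other at most $0.2/(0.9\sqrt{2\pi e})<0.1$.

The expected mass of $T_X^+$ is at least $1-2\epsilon_0$. So a fresh $x$ is not fitted with probability at most $5\epsilon_0$.

Put $\hat s_i=\mathrm{sign}(\beta_i+\beta_0)$. If all five vectors of a triple are fitted, then $|\hat s_i+\hat s_j+\hat s_l|\le1.6$, so the triple is split. The expected unsplit fraction is thus at most $25\epsilon_0=c/4$, and the fraction is below $c$ with probability at least $3/4$.

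A sampler with error $1/4$ achieves this with probability at least $1/2$. The outcome can be checked, so NP = RP. ∎

**Proof of Theorem 5(b).** We adapt a familiar embedding of parities into mixtures (see Chen & Moitra, 2019). Given a noisy parity example $(x,\ell)$, draw $u\in\{\pm1\}^t$ uniformly subject to $\prod_iu_i=\ell$. Set

$$Y=\sum_{i\le t}2^iu_i+\mathrm{Unif}[-\tfrac12,\tfrac12].$$

Write $T=\{j_1,\dots,j_t\}$. The signs $u_ix_{j_i}$ are jointly independent of $x$, and their product is $+1$ with probability $0.95$. So $Y\mid X$ is a mixture of $K=2^t$ bands of width one, with coefficients $\beta_{j_i}=2^iu_ix_{j_i}$ and $R=O(2^t+\sqrt d)$. The bands with product $+1$ show that both benchmarks at level $0.05$ are at most $2^{t-1}$.

Let $\pi_\pm$ be the law of $Y$ given $\ell=\pm1$. Their average has density at most $2^{-t}$. Therefore

$$P(\widehat C)\le2^{-t}|\widehat C|+0.45\,\mathbb E\big[\chi_T(X)\,(\pi_+-\pi_-)(\widehat C(X))\big].$$

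If $P(\widehat C)\ge0.79$ and $|\widehat C|\le1.5\cdot2^{t-1}$, the expectation exceeds $0.08$.

To predict $\chi_T(x)$, draw $y_\pm\sim\pi_\pm$ and output the sign of $\mathbb 1\{y_+\in\widehat C(x)\}-\mathbb 1\{y_-\in\widehat C(x)\}$, breaking ties at random. This has accuracy above $0.54$. The exponent of $d$ in its cost does not depend on $t$, which contradicts the hypothesis. ∎
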